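\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lab}{lab}

\title{Robust Learning of Arbitrary Fixed-Structure Bayesian Networks\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a binary Bayesian network with a known graph when an adversary replaces an $\eps$-fraction of the samples. Existing algorithms with dimension-independent error need every conditional probability to be balanced and every parental configuration to be likely. We remove both assumptions. For every network with $d$ nodes and $m$ table entries, we compute a network on the same graph with total variation error $O(\eps\log^2(1/\eps))$, using $\exp(\widetilde O(\min\{m^{1/3},d^{1/2}\}))$ time and samples. The algorithm is a polynomial-time black-box reduction to agnostic learning of disjunctions.

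We also identify a barrier to polynomial complexity. A polynomial statistical query algorithm with any dimension-independent error guarantee, even for in-degree two, would imply a polynomial lower bound on Arthur--Merlin communication protocols for inner product with efficient verifiers. No superlogarithmic bound of this kind is known.
\end{abstract}

\section{Introduction}

A Bayesian network describes a distribution on $d$ variables by a directed acyclic graph and a table of $m$ conditional probabilities. If the graph is known and the samples are clean, the table can be learned by counting. If a small fraction of the samples is corrupted, the error of counting grows with $d$. This paper concerns binary, fully observed networks with a known graph, in the following standard model.

\begin{definition}[$\eps$-Corrupted Samples]
The algorithm chooses $N$, and $N$ independent samples are drawn from an unknown distribution $P$. An adversary who knows $P$, the algorithm and the samples overwrites at most $\eps N$ of them. The resulting multiset is called $\eps$-corrupted.
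\end{definition}

The aim is to output a network whose total variation distance from $P$ is bounded by a function of $\eps$ alone. Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} achieved this in polynomial time under two assumptions: all conditional probabilities lie in $[c,1-c]$, and every assignment to the parents of every node has probability at least $\alpha$. Cheng and Lin~\cite{CL21} reduced the problem to robust mean estimation and obtained error $O(\eps\sqrt{\log(1/\eps)}/\sqrt{\alpha c})$ in nearly-linear time, provided that $\alpha=\widetilde\Omega(\eps^{2/3}c^{-1/3})$. They left open whether the dependence on $\alpha$ and $c$ can be removed.

These assumptions exclude many networks. One deterministic node forces $c=0$, and one node with more than $\log_2(1/\eps)$ parents forces $\alpha<\eps$. Neither assumption is needed statistically. However, to our knowledge, the only methods that handle arbitrary graphs and tables are brute force: tabulating the whole distribution, or searching over all tables. Both take time $2^{\Omega(d)}$. This leads to the following question.

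\begin{quote}\em
Can every Bayesian network be learned with dimension-independent error substantially faster than by brute force?
\end{quote}

\subsection{Our Results and Contributions}

We show that it can, with error within a factor $O(\log^2(1/\eps))$ of the information-theoretic limit $\Omega(\eps)$. From now on, $\widetilde O$ hides factors polylogarithmic in $m/\eps$.

\begin{theorem}\label{thm:intro}
Let $P$ be any Bayesian network on $\{0,1\}^d$ with a known graph and $m$ table entries. Using $\exp(\widetilde O(\min\{m^{1/3},d^{1/2}\}))$ time and $\eps$-corrupted samples, one can compute a Bayesian network $Q$ on the same graph such that $\dtv(P,Q)=O(\eps\log^2(1/\eps))$ with probability at least $9/10$.
\end{theorem}

For bounded in-degree the running time is $\exp(\widetilde O(d^{1/3}))$. Theorem~\ref{thm:intro} follows from a polynomial-time reduction to agnostic learning of disjunctions on $\widetilde O(m)$ variables (Theorem~\ref{thm:main}). Any faster learner for disjunctions therefore gives a faster robust learner for all Bayesian networks.

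Our second result concerns the statistical query (SQ) model~\cite{Kea98}, in which the usual moment and filtering methods can be implemented.

\begin{theorem}[informal; see Theorem~\ref{thm:barrier}]\label{thm:introbarrier}
Suppose that, for some constant $\eps>0$, an SQ algorithm of polynomial complexity robustly learns all networks of in-degree two to error $1/4$. Then every Arthur--Merlin communication protocol for inner product on $\nu$ bits, with polynomial-size verifiers, has cost $\Omega(\nu^{1/6}/\log\nu)$.
\end{theorem}

\paragraph{Our Contributions.}
The main step is a certificate of accuracy that is valid for every table. If the residuals of a next-bit predictor on the corrupted data are uncorrelated with all disjunctions of certain features, then the predictor is close to $P$. The second step is a constant-factor approximation algorithm that converts a predictor into a table.

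We do not settle whether polynomial time is possible, and our sample size is subexponential rather than polynomial. The reduction asks for inverse-polynomial accuracy, at which SQ learning of disjunctions is known to be superpolynomial~\cite{Fel12}. Theorem~\ref{thm:introbarrier} is a barrier and not a hardness result: it says that a polynomial SQ algorithm would also resolve an open problem in communication complexity.

\subsection{Related Work}

\paragraph{Robust Learning of Graphical Models.}
Efficient estimators with dimension-independent error originate in~\cite{DKKLMS16,LRV16}. We use two ideas from~\cite{DKKLMS16}: matching second moments certifies a first moment, and a filter may discard good points if it discards comparably many bad ones. The closest works to ours are~\cite{CDKS18,CL21}. Our test statistic is a reweighted version of their martingale of residuals. Already for product distributions, polynomial SQ algorithms cannot achieve error $o(\eps\sqrt{\log(1/\eps)})$~\cite{DKS22}. Rohatgi et al.~\cite{RBHKF25} study the growth of error with sequence length for misspecified autoregressive models.

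\paragraph{Agnostic Learning and Calibration.}
Disjunctions on $n$ variables can be learned agnostically in time about $2^{\sqrt n}$~\cite{KKMS08}. The exponent was lowered to about $n^{1/3}$ in~\cite{DKR25,CPS25}. Using an agnostic learner to remove all correlation between a class of tests and the residuals of a predictor is a standard technique~\cite{TTV09,HKRR18}, and Lemma~\ref{lem:boost} is an instance of it.

\paragraph{Arthur--Merlin Communication.}
Proving superlogarithmic Arthur--Merlin lower bounds for an explicit function is a long-standing problem in the program of Babai, Frankl and Simon~\cite{BFS86}. See~\cite{GPW16}, and see~\cite{ER22} for efficient verifiers and their relation to circuit lower bounds. Our construction uses the moment-matching approach to SQ lower bounds~\cite{DKS17}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:cert} proves the certificate, Section~\ref{sec:main} gives the algorithm, and Section~\ref{sec:barrier} proves the barrier.

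\section{Preliminaries}\label{sec:prelim}

\paragraph{Bayesian Networks.}
The graph $H$ has nodes $1,\dots,d$ in topological order. A \emph{parental configuration} is a node together with an assignment to its parents. We index the configurations by $k\in[m]$, so $m\ge d$. For $x\in\{0,1\}^d$, let $k_i(x)$ be the configuration of node $i$ that occurs in $x$. The network $P$ with table $p\in[0,1]^m$ generates the bits in order, setting $x_i=1$ with probability $p_{k_i(x)}$.

\paragraph{Notations.}
We write $G^\star$ for the $N$ original samples, $D\subseteq G^\star$ for those deleted by the adversary, $B$ for their replacements, and $S$ for the input. An average over $S$ is written $\E_S$. Running times count arithmetic operations. Outside Section~\ref{sec:barrier}, $\eps$ is below a small universal constant, and
\[
b=\lceil\log_2(4d^2/\eps)\rceil,\qquad K=m2^{b+1},\qquad \gamma=\frac{\eps}{6d^2K^2}.
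\]
The set of \emph{scales} is $\Sigma=\{1,\frac12,\frac14,\dots,\sigma_0\}$, where $\eps/2<\sigma_0\le\eps$.

\paragraph{Predictors.}
A \emph{predictor} $g$ consists of functions $g_i(x)\in[0,1]$, $i\in[d]$, where $g_i$ depends only on $x_1,\dots,x_{i-1}$. It need not respect $H$. Let $r_i(x)$ be the point nearest to $g_i(x)$ in the \emph{grid} $\{j2^{-b}:0<j<2^b\}$, with ties rounded down. Thus $|r_i-g_i|\le2^{-b}$. Let $R$ be the distribution that generates the bits in order, setting $x_i=1$ with probability $r_i(x)$.

\subsection{Total Variation Distance between a Network and a Predictor}

For a grid point $r$, let $v(r)$ be the largest power of two that is at most $r(1-r)$. It takes at most $b$ values. For $q\in[0,1]$, let $\psi_\sigma(q,r)$ be the number $(q-r)/(\sigma v(r))$ clipped to $[-1,1]$. We use the following variant of Huber's loss~\cite{Hub64}:
\[
\ell_\sigma(q,r)=(q-r)\,\psi_\sigma(q,r)=\min\Bigl\{\frac{(q-r)^2}{\sigma v(r)},\ |q-r|\Bigr\}.
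\]
Given a predictor and a table $q\in[0,1]^m$, define
\[
L_\sigma(x;q)=\sum_{i=1}^d\ell_\sigma\bigl(q_{k_i(x)},r_i(x)\bigr),\qquad
\cost(x;q)=\sum_{\sigma\in\Sigma}\min\{\sigma,L_\sigma(x;q)\}\in[0,2].
\]

\begin{lemma}\label{lem:tv}
Let $Q$ be the network with table $q$. For either choice of $\mu\in\{Q,R\}$,
\[
\dtv(Q,R)\le2\eps+4\,\E_{x\sim\mu}\cost(x;q).
\]
\end{lemma}

The proof, in Appendix~\ref{app:tv}, is a stopping-time argument in the style of the theory of Hellinger processes~\cite{JS03}. For product distributions, bounds that are tight up to constants appear in~\cite{Smi26}.

\subsection{Expanding a Sample into Boolean Features}

There is a \emph{table feature} $(k,v,s,a)$ for every $k\in[m]$, every possible value $v$ of $v(r)$, every $s\in[b+1]$ and every $a\in\mathbb Z/8$. There is a \emph{bit feature} $(i,\beta)$ for every $i\in[d]$ and $\beta\in\{0,1\}$. The total number of features is $n=O(mb^2)$. Put
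\begin{align*}
F(k,r)&=\{(k,\,v(r),\,s,\,\lfloor2^sr\rfloor\bmod8):s\in[b+1]\},\\
Z_i(x)&=\bigcup_{j\le i}F(k_j(x),r_j(x))\ \cup\ \{(j,x_j):j<i\}.
\end{align*}
The set $F(k,r)$ has $b+1$ elements and determines $k$ and all binary digits of $r$. The set $Z_i(x)$ has at most $d(b+2)$ elements and depends only on $x_1,\dots,x_{i-1}$. For a set $U$ of features, let $N_U(Z)=\one[Z\cap U=\emptyset]$. This is the negation of a monotone disjunction.

\begin{definition}\label{def:cal}
A predictor $g$ is \emph{calibrated} on $S$ if, for every $i$ and $U$,
\[
\bigl|\E_S[N_U(Z_i(x))\,(x_i-g_i(x))]\bigr|\le\gamma.
\]
\end{definition}

\subsection{Deterministic Conditions on Good Samples}\label{sec:cond}

Section~\ref{sec:cert} associates three functions with each predictor $g$ and scale $\sigma$; they are listed in~(\ref{eq:three}). They depend only on $g$, $\sigma$, $\eps$ and $P$, and their absolute values are at most $d^2$. We call $G^\star$ \emph{representative} for $g$ if, at every scale, the average of each of these functions over $G^\star$ is within $\eps$ of its expectation under $P$.

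Let $\mathcal G$ be a finite family of predictors fixed in advance. By Hoeffding's inequality and a union bound, $O(d^4\eps^{-2}\log(|\mathcal G|/\eps))$ samples are representative for all of $\mathcal G$ with probability at least $0.99$.

\subsection{Agnostic Learning of Disjunctions}

An \emph{agnostic learner with excess error $\eta$} receives independent examples $(Z,Y)$ from an arbitrary distribution, where $Z\subseteq[n]$ and $Y\in\{\pm1\}$. With probability at least $2/3$ it returns a $\{\pm1\}$-valued function $h$ with
\[
\Pr[h(Z)\ne Y]\le\min_U\Pr[1-2N_U(Z)\ne Y]+\eta.
\]
It has \emph{complexity} $T$ if $T$ bounds its running time, the description length of $h$, and the time to evaluate $h$.

\begin{lemma}[\cite{DKR25,KKMS08}]\label{lem:oracle}
There is an agnostic learner of complexity $\exp(n^{1/3}\poly\log(n/\eta))$. If $|Z|\le W$ for all examples, there is one of complexity $n^{O(\sqrt W\log(1/\eta))}$.
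\end{lemma}

The first statement is the main result of~\cite{DKR25}. The second is the $L_1$ polynomial regression algorithm of~\cite{KKMS08}. It applies because a Chebyshev polynomial of degree $O(\sqrt W\log(1/\eta))$ in $|Z\cap U|$ approximates $N_U(Z)$ to within $\eta$ whenever $|Z|\le W$.

\section{Overview of Our Approach}\label{sec:overview}

We first explain informally why $\alpha$ matters. A natural test of a guess $q$ is the sum of residuals $\sum_i(p-q)_{k_i(x)}(x_i-q_{k_i(x)})$. Its variance on a sample depends on how many wrongly estimated entries the sample visits. When $\alpha$ is small, an $\eps$-fraction of \emph{heavy} samples can visit far more of these entries than all other samples combined. The adversary can then cancel the signal of the typical samples by perturbing the heavy ones within their natural noise. Discarding heavy samples would solve the problem, but which samples are heavy depends on the unknown vector $p-q$.

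\paragraph{Stopping by Disjunctions.}
We discount the $i$-th residual exponentially in the loss accumulated before step $i$. This bounds the variance on every sample. The discount is unknown, but it is the exponential of a nonpositive linear function of the features. It is therefore an average of functions $N_U$, and a calibrated predictor passes all the discounted tests at once.

\begin{lemma}[Certificate]\label{lem:cert}
If $g$ is calibrated on $S$ and $G^\star$ is representative for $g$, then
\[
\E_{x\sim P}\cost(x;p)=O(\eps\log^2(1/\eps)).
\]
\end{lemma}

\paragraph{From a Predictor to a Table.}
A calibrated predictor is easy to find with an agnostic learner, but it may propose different values for the same table entry on different samples. Averaging the proposals fails, again because of heavy samples. We instead charge each disagreement equally to the two samples involved and reduce both of their weights. This resembles the local-ratio algorithm for vertex cover~\cite{BE85}, and it minimizes the nonconvex cost up to a constant factor.

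\paragraph{The Barrier.}
The hard instances make heaviness itself hard to detect. A short Arthur--Merlin protocol for inner product yields a network in which heaviness is decided by secret parities. Table entries correspond to Merlin's proofs.

\section{Calibration Certifies Accuracy}\label{sec:cert}

In this section we prove Lemma~\ref{lem:cert}. We first show that the loss is, up to constants, a nonnegative linear function of the features.

\begin{lemma}\label{lem:linear}
Fix $\sigma$ and a table $p$. There are weights $u_e\ge0$ on the table features such that, for all $k$ and all grid points $r$, the sum $\tilde\ell=\sum_{e\in F(k,r)}u_e$ satisfies
\[
\tilde\ell\le2\,\ell_\sigma(p_k,r)\qquad\text{and}\qquad\ell_\sigma(p_k,r)\le16\,\tilde\ell+2^{-b}.
\]
\end{lemma}

\begin{proof}
Let $h_v(t)=\min\{t^2/(\sigma v),t\}$. This function is increasing, and $2h_v(t)\le h_v(2t)\le4h_v(t)$. Give the feature $(k,v,s,a)$ weight $0$ if $a-\lfloor2^sp_k\rfloor\in\{-1,0,1\}$ modulo $8$, and weight $h_v(2^{-s})$ otherwise.

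Let $\Delta=|p_k-r|$ and $v=v(r)$, so that $\ell_\sigma(p_k,r)=h_v(\Delta)$. An index $s$ contributes to $\tilde\ell$ only if $2^{-s}<\Delta$. Summing a geometric series gives $\tilde\ell\le2h_v(\Delta)$.

If $\Delta<2^{-b}$, the second inequality is immediate. Otherwise some $s\in[b+1]$ has $2\le2^s\Delta<4$. For this $s$, the integers $\lfloor2^sr\rfloor$ and $\lfloor2^sp_k\rfloor$ differ by $2$, $3$ or $4$. Hence $\tilde\ell\ge h_v(2^{-s})\ge h_v(\Delta/4)\ge h_v(\Delta)/16$.
\end{proof}

Fix a scale $\sigma$. Suppressing the argument $x$, write $\bar p_i=p_{k_i(x)}$, $\psi_i=\psi_\sigma(\bar p_i,r_i)$ and $\ell_i=\ell_\sigma(\bar p_i,r_i)$. Let $\tilde\ell_i$ be the approximation to $\ell_i$ from Lemma~\ref{lem:linear}. Define
\begin{gather*}
w_i=\exp\Bigl(-\frac1\sigma\sum_{j<i}\tilde\ell_j\Bigr),\qquad a_i=w_i\psi_i,\qquad f_i=\sum_{j\le i}a_j(x_j-r_j),\qquad f=f_d,\\
A=\sum_iw_i\ell_i,\qquad V=\sum_ia_i^2\,r_i(1-r_i).
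\end{gather*}
Since $(x_i-r_i)^2=r_i(1-r_i)+(1-2r_i)(x_i-r_i)$ for a bit $x_i$, telescoping $f_i^2-f_{i-1}^2$ gives
\begin{equation}\label{eq:square}
f^2-V=\sum_ic_i\,(x_i-r_i),\qquad c_i=2f_{i-1}a_i+a_i^2(1-2r_i).
\end{equation}
Both $a_i$ and $c_i$ depend only on $x_1,\dots,x_{i-1}$. Let $\Lambda=C_0\log(1/\eps)$ for a large universal constant $C_0$. The three functions of Section~\ref{sec:cond} are
\begin{equation}\label{eq:three}
f,\qquad f^2-V,\qquad f^2\,\one[|f|>\Lambda].
\end{equation}
The next two lemmas describe them on the corrupted samples and under $P$.

\begin{lemma}\label{lem:onS}
If $g$ is calibrated on $S$, then $|\E_Sf|\le\eps$ and $|\E_S[f^2-V]|\le\eps$.
\end{lemma}

\begin{proof}
Fix $i$. Say that a function has \emph{mass at most $t$} if it equals $\sum_U\lambda_UN_U(Z_i(x))$ with $\sum_U|\lambda_U|\le t$. Mass is subadditive. It is also submultiplicative, because $N_UN_{U'}=N_{U\cup U'}$.

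For $j\le i$, the function $w_j$ has mass at most $1$. Indeed, $w_j=\E_UN_U(Z_i)$, where $U$ contains each table feature $e$ of the nodes $1,\dots,j-1$ independently with probability $1-\exp(-u_e/\sigma)$.

For $j\le i$, the indicator of $(k_j,r_j)=(k,r)$ is $N_U(Z_i)$, where $U$ consists of the table features of node $j$ outside $F(k,r)$. For $j<i$, we can also fix $x_j$ by adding a bit feature to $U$. So every $[-1,1]$-valued function of $(k_i,r_i)$, or of $(k_j,r_j,x_j)$ with $j<i$, has mass at most $K$.

It follows that $a_i$, $f_{i-1}$ and $c_i$ have mass at most $K$, $dK$ and $3dK^2$, respectively. Also $|a_i|\le1$ and $|c_i|\le2d$. By~(\ref{eq:square}), calibration and $|r_i-g_i|\le2^{-b}$,
\[
|\E_S[f^2-V]|\le3d^2K^2\gamma+2d^22^{-b}\le\eps.
\]
The same computation with $a_i$ in place of $c_i$ bounds $|\E_Sf|$.
\end{proof}

\begin{lemma}\label{lem:onP}
Let $\delta=\E_PA$. For every $x$ we have $V\le66$ and $A\ge\frac13\min\{\sigma,L_\sigma(x;p)\}$. Moreover,
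\[
\E_Pf=\delta,\qquad\E_P\bigl[f^2\one[|f|>\Lambda]\bigr]\le\eps,\qquad|\E_P[f^2-V]|=O(\Lambda\delta+\eps).
\]
\end{lemma}

\begin{proof}
Put $t_i=\min\{1,\ell_i/\sigma\}$. The inequality $\min\{1,t\}\le2(1-e^{-t})$ gives $w_i\min\{1,\tilde\ell_i/\sigma\}\le2(w_i-w_{i+1})$. By Lemma~\ref{lem:linear},
\[
\sum_iw_it_i\le32+d2^{-b}/\sigma\le33.
\]
From the definitions, $\ell_i\le t_i$ and $\psi_i^2v(r_i)\le t_i$. Hence $\psi_i^2r_i(1-r_i)\le2t_i$, and
\[
\psi_i^2\,\bar p_i(1-\bar p_i)\le\psi_i^2\bigl(r_i(1-r_i)+|\bar p_i-r_i|\bigr)\le3t_i.
\]
Therefore $A\le33$, $V\le66$ and $\sum_ia_i^2\bar p_i(1-\bar p_i)\le99$ for every $x$. In the other direction, $\tilde\ell_j\le2\ell_j$ gives
\[
A\ge\int_0^{L_\sigma(x;p)}e^{-2t/\sigma}\,dt\ge\tfrac13\min\{\sigma,L_\sigma(x;p)\}.
\]

Write $f_i=M_i+\sum_{j\le i}w_j\ell_j$, where $M_i=\sum_{j\le i}a_j(x_j-\bar p_j)$. Under $P$, the sequence $M_i$ is a martingale, so $\E_Pf=\delta$. Its increments are at most $1$ in absolute value, and its conditional variances sum to at most $99$. Freedman's inequality~\cite{Fre75} gives
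\[
\Pr\bigl[\max_i|M_i|\ge t\bigr]\le2\exp\bigl(-t^2/(198+2t/3)\bigr).
\]
Let $f^*=\max_i|f_i|\le33+\max_i|M_i|$. For large $C_0$ we obtain $\E_P[(f^*)^2\one[f^*>\Lambda]]\le\eps$.

Finally, $|c_i|\le(2f^*+1)|a_i|$ and $|a_i|\,|\bar p_i-r_i|=w_i\ell_i$. By~(\ref{eq:square}),
\[
|\E_P[f^2-V]|=\Bigl|\E_P\sum_ic_i(\bar p_i-r_i)\Bigr|\le\E_P[(2f^*+1)A]\le(2\Lambda+1)\delta+66\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Fix $\sigma$. Since $G^\star$ is representative and $|D|\le\eps N$, Lemma~\ref{lem:onP} gives $\frac1N\sum_Df^2\le\eps\Lambda^2+2\eps$. For the inserted points, Lemmas~\ref{lem:onS} and~\ref{lem:onP} give
\[
\frac1N\sum_Bf^2=\E_S[f^2-V]-\E_{G^\star}[f^2-V]+\frac1N\sum_D(f^2-V)+\frac1N\sum_BV=O(\Lambda\delta+\eps\Lambda^2).
\]
Applying Cauchy--Schwarz to the sums over $D$ and $B$,
\[
\delta\le\E_{G^\star}f+\eps=\E_Sf+\frac1N\sum_Df-\frac1N\sum_Bf+\eps\le O\bigl(\eps\Lambda+\sqrt{\eps\Lambda\delta}\bigr).
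\]
Thus $\delta=O(\eps\Lambda)$, and so $\E_P\min\{\sigma,L_\sigma(x;p)\}\le3\delta=O(\eps\Lambda)$. Summing over the $O(\log(1/\eps))$ scales proves the lemma.
\end{proof}

\section{Robust Learning of Bayesian Networks in Subexponential Time}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n=O(m\log^2(d/\eps))$, $b$ and $\gamma=(\eps/m)^{O(1)}$ be as in Section~\ref{sec:prelim}. Suppose there is an agnostic learner for disjunctions on $n$ variables with excess error $\gamma/4$ and complexity $T$, valid for examples of size at most $d(b+2)$. Let $P$ be any Bayesian network with graph $H$.

Given $H$, $\eps$ and an $\eps$-corrupted set of $N=T\cdot\poly(m/\eps)$ samples from $P$, Algorithm~1 runs in time $\poly(T,m,1/\eps)$. With probability at least $9/10$ it outputs a network $Q$ with graph $H$ and $\dtv(P,Q)=O(\eps\log^2(1/\eps))$.
\end{theorem}

Theorem~\ref{thm:intro} follows by using the faster of the two learners in Lemma~\ref{lem:oracle}.

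\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Robustly Learning an Arbitrary Bayesian Network}
\begin{enumerate}
\item For $i=1,\dots,d$, start from $g_i\equiv1/2$ and repeat the following.
\begin{enumerate}
\item For each sign $\zeta\in\{\pm1\}$, run the agnostic learner $O(\log(d/\gamma))$ times on examples $(Z_i(x),Y)$. Here $x$ is uniform in $S$, the label $Y\in\{\pm1\}$ has mean $\zeta(x_i-g_i(x))$, and $Z_i$ is computed from the current predictor.
\item If some output $h$ satisfies $\E_S[\zeta h(Z_i(x))(x_i-g_i(x))]\ge\gamma/2$, replace $g_i$ by $g_i+\frac\gamma2\zeta h(Z_i)$, clipped to $[0,1]$. Otherwise go to the next $i$.
\end{enumerate}
\item Draw $N'=O(m\eps^{-2}\log(d/\eps))$ points from the distribution $R$ defined by $g$.
\item Apply Lemma~\ref{lem:round} to these points with $\Phi=C_1N'\eps\log^2(1/\eps)$, where $C_1$ is a large constant. Return the network with the resulting table.
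\end{enumerate}
\hrule\medskip

The analysis combines Lemma~\ref{lem:cert} with two further lemmas, one for Step~1 and one for Step~3.

\begin{lemma}[Calibration]\label{lem:boost}
Step~1 makes at most $\gamma^{-2}$ updates per node. With probability at least $0.99$, its output is calibrated on $S$.
\end{lemma}

\begin{proof}
The quantity $\E_S(x_i-g_i)^2$ starts at $1/4$. Each update lowers it by at least $\gamma^2/4$, and clipping cannot raise it. This bounds the number of updates.

Suppose Definition~\ref{def:cal} currently fails at node $i$ for some $U$. The function $N_U$ is minus the average of the two disjunctions $1-2N_U$ and $1-2N_\emptyset$. So one of them has correlation greater than $\gamma$ with $Y$, for one of the signs $\zeta$. A successful run of the learner then returns an $h$ with correlation at least $\gamma/2$, and an update is made. By repetition and a union bound over all rounds, with probability $0.99$ no node is left before it is calibrated. Later nodes do not affect $Z_i$ or $g_i$.
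\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Suppose we are given points $x^1,\dots,x^{N'}$, the values $r_i(x^t)$, and a number $\Phi>0$ such that $\sum_t\cost(x^t;p)\le\Phi$ for some table $p$. In time $\poly(N',m,|\Sigma|)$ we can find a table $q$ with $\sum_t\cost(x^t;q)\le20\Phi$.
\end{lemma}

\begin{proof}
An \emph{item} is a pair $j=(t,\sigma)$. Its \emph{price} is $\sigma_j=\sigma$, and its loss is $L_j(q)=L_\sigma(x^t;q)$. For each $i$, the item \emph{proposes} the value $r_{jk}=r_i(x^t)$ for the entry $k=k_i(x^t)$. For fixed $k$, sums over $j$ range over the items that propose a value for $k$. Start with weights $\omega_j=1$ and repeat the following.
\begin{enumerate}
\item[(i)] For each $k$, choose $q_k\in[0,1]$ with $\sum_j\omega_j\psi_{\sigma_j}(q_k,r_{jk})=0$. This is possible because the sum is continuous and piecewise linear in $q_k$, nonpositive at $0$, and nonnegative at $1$.
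\item[(ii)] Let $\Psi=\sum_j\omega_jL_j(q)$. If $\Psi\le16\Phi$, return $q$.
\item[(iii)] Let $\theta_{jk}=\omega_j|\psi_{\sigma_j}(q_k,r_{jk})|$. By (i), the sum of $\theta_{jk}$ over proposals below $q_k$ equals the sum over proposals above $q_k$. Call it $\Theta_k$. If $\Theta_k>0$, give each unordered pair $\{j,j'\}$ with proposals on opposite sides of $q_k$ the \emph{conflict}
\[
\theta_{jk}\,\theta_{j'k}\,|r_{jk}-r_{j'k}|\,/\,\Theta_k .
\]
Let $\tau_j$ be the total conflict, over all $k$, of the pairs containing $j$.
\item[(iv)] Replace each $\omega_j$ by $\omega_j-\lambda\tau_j/\sigma_j$, with the largest $\lambda$ that keeps all weights nonnegative.
\end{enumerate}

For proposals on opposite sides, $|r_{jk}-r_{j'k}|=|r_{jk}-q_k|+|r_{j'k}-q_k|$. So the total conflict is $\sum_{k,j}\theta_{jk}|q_k-r_{jk}|=\Psi$, and $\sum_j\tau_j=2\Psi>0$. Items of weight zero have no conflict. Hence each execution of (iv) sets a new weight to zero, and (iv) is executed at most $N'|\Sigma|$ times.

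Call $j$ \emph{bad} if $L_j(p)>\sigma_j$ and \emph{good} otherwise. The hypothesis says that $\sum_{\rm bad}\sigma_j+\sum_{\rm good}L_j(p)\le\Phi$. For scalars $p',q'$ and a grid point $r$, we have
\[
|\psi_\sigma(q',r)|\,|p'-r|\le\tfrac14\ell_\sigma(q',r)+4\,\ell_\sigma(p',r).
\]
Indeed, either $|p'-r|\le|q'-r|/4$, or else $|\psi_\sigma(q',r)|\le4|\psi_\sigma(p',r)|$. Using $|r_{jk}-r_{j'k}|\le|r_{jk}-p_k|+|r_{j'k}-p_k|$, the total conflict between pairs of good items is at most
\[
\sum_k\sum_{j\text{ good}}\theta_{jk}|p_k-r_{jk}|\le\Psi/4+4\Phi\le\Psi/2 .
\]
Therefore $\sum_{\rm bad}\tau_j\ge\Psi/2=\frac14\sum_j\tau_j$. In other words, bad items account for at least a quarter of every decrease in $\sum_j\sigma_j\omega_j$. It follows that $\sum_j\sigma_j(1-\omega_j)\le4\sum_{\rm bad}\sigma_j\le4\Phi$ throughout. At termination,
\[
\sum_j\min\{\sigma_j,L_j(q)\}\le\sum_j(1-\omega_j)\sigma_j+\sum_j\omega_jL_j(q)\le20\Phi.\qedhere
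\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output of Step~1 is specified by at most $d\gamma^{-2}$ updates, each consisting of a node, a sign and a hypothesis of at most $T$ bits. It therefore lies in a family of $\exp(T\poly(m/\eps))$ predictors that is fixed before the samples are drawn. By Section~\ref{sec:cond}, with probability $0.99$ the set $G^\star$ is representative for all of them. Assume this, and assume that $g$ is calibrated.

Put $\eps'=\eps\log^2(1/\eps)$. Lemma~\ref{lem:cert} gives $\E_P\cost(x;p)=O(\eps')$. Lemma~\ref{lem:tv}, applied to $P$ with $\mu=P$, gives $\dtv(P,R)=O(\eps')$. Since the cost is at most $2$, also $\E_R\cost(x;p)=O(\eps')$.

The map $q\mapsto\cost(x;q)$ is $2d|\Sigma|$-Lipschitz in the $\ell_\infty$ norm. Apply Hoeffding's inequality to a net of $(d/\eps)^{O(m)}$ tables. With probability $0.99$, the average cost of every table over the points of Step~2 is within $\eps$ of its expected cost under $R$. Then the hypothesis of Lemma~\ref{lem:round} holds, and the table $q$ it returns has $\E_R\cost(x;q)=O(\eps')$. Lemma~\ref{lem:tv} with $\mu=R$ gives $\dtv(Q,R)=O(\eps')$, and the triangle inequality gives $\dtv(P,Q)=O(\eps')$.

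For the running time, we evaluate $g$ at a point by replaying the updates in order, storing the current values of $g_1,\dots,g_i$ at that point. This takes time $T\poly(m/\eps)$. The number of evaluations and all remaining work are polynomial in $T$, $m$ and $1/\eps$.
\end{proof}

\section{A Barrier to Polynomial Complexity}\label{sec:barrier}

Symbols other than $d$, $\eps$, $P$ and $Q$ are local to this section.

A \emph{robust SQ learner with exponent $C$} is given the graph of $P$ and oracle access to a distribution $D$ with $\dtv(D,P)\le\eps$. It adaptively submits at most $d^C$ functions $\phi:\{0,1\}^d\to[-1,1]$, and for each it receives a number within $d^{-C}$ of $\E_D\phi$. With probability at least $2/3$ it must output a distribution $Q$, of any form, with $\dtv(P,Q)\le1/4$. Its computation is unrestricted.

An \emph{Arthur--Merlin protocol of cost $c$} for inner product on $\F_2^\nu$ is a random list of $2^c$ rectangles $\mathcal A\times\mathcal B\subseteq\F_2^\nu\times\F_2^\nu$. Each pair with $\langle\alpha,\beta\rangle=0$ must be covered with probability at least $2/3$, and each other pair with probability at most $1/3$. Merlin's proof is the name of a covering rectangle. We call the protocol \emph{efficient} if every set $\mathcal A$ is decided by a fan-in-two circuit with at most $2^c$ gates. Protocols with polynomial-size verifiers are efficient after adding $O(\log\nu)$ to the cost.

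\begin{theorem}\label{thm:barrier}
Suppose that, for some constants $0<\eps<1/2$ and $C$, there is a robust SQ learner with exponent $C$ for all Bayesian networks of in-degree at most two. Then every efficient Arthur--Merlin protocol for inner product on $\F_2^\nu$ has cost $\Omega(\nu^{1/6}/\log\nu)$.
\end{theorem}

A majority vote over $O(\log\nu)$ runs lowers the error of a protocol to $\nu^{-2}$, multiplies the cost by $O(\log\nu)$, and preserves efficiency. It therefore suffices to rule out, for large $\nu$, an efficient protocol with error $\nu^{-2}$ and cost $c=\lfloor\kappa\nu^{1/6}\rfloor$, where $\kappa>0$ is a constant. Assume that one exists.

\paragraph{Parameters.}
We may take $C$ to be a positive integer. Choose integers $\rho,K$ with $2^{-\rho}+K^{-2}\le\eps/200$, and set
\[
t=15C,\quad L=640K^2t^2c^2,\quad k=10L,\quad R=2^{L+kc},\quad W=2^{2Kc\sqrt k},\quad n=\lfloor\sqrt\nu/2\rfloor .
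\]
Then $W^t=2^{L/4}$. Since $\log R=O(\kappa^3\sqrt\nu)$, we can choose $\kappa$ so small that $2^n\ge28R^{6t}$ for large $\nu$.

\paragraph{Labels and Certificates.}
An \emph{input} is a tuple $x=(x_1,\dots,x_L,x_1',\dots,x_\rho')$ of vectors in $\F_2^n$. A \emph{secret} is a nonzero $y\in\F_2^n$. Probabilities over $x$ and $y$ are uniform. The \emph{label} of $(x,y)$ is $\lab(x,y)=(\langle x_a,y\rangle)_a\in\F_2^L$. The pair is \emph{heavy} if $\langle x_a',y\rangle=0$ for all $a$, and \emph{light} otherwise. A label $\lambda\in\F_2^L$ is \emph{on} at $(x,y)$ if the pair is heavy or $\lab(x,y)=\lambda$.

For each $\lambda$ we set up $k$ independent \emph{trials}. A trial draws uniform $u\in\F_2^L$, $u'\in\F_2^\rho$ and $M\in GL_\nu(\F_2)$, and a list of rectangles from the protocol. Define the following vectors, padded with zeros to length $\nu$:
\[
\alpha(x)=\Bigl(\bigl(\textstyle\sum_au_ax_a,\ \langle u,\lambda\rangle\bigr)\otimes\sum_au_a'x_a',\ \ x_1,\ \ 0\Bigr),\qquad
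\beta(y)=\bigl((y,1)\otimes y,\ \ 0,\ \ y\bigr).
\]
Then $\langle\alpha(x),\beta(y)\rangle=\langle u,\lab(x,y)+\lambda\rangle\cdot\sum_au_a'\langle x_a',y\rangle$. This is $0$ if $\lambda$ is on, and otherwise it is $1$ with probability $1/4$. The trial's \emph{encoding} of $(x,y)$ is $(M\alpha(x),M^{-\top}\beta(y))$, which has the same inner product.

We use the following fact for $j=1,2$.
\begin{itemize}
\item[$(*)$] $GL_\nu(\F_2)$ acts transitively on tuples of $j$ independent vectors together with $j$ independent functionals that vanish on them.
\end{itemize}
To see this, extend the vectors to a basis of the common kernel of the functionals, and then add $j$ vectors dual to the functionals.

A \emph{certificate} is a label together with one rectangle from each of its $k$ trials. There are $R$ certificates. A certificate is \emph{valid} at $(x,y)$ if each of its rectangles contains the corresponding encoding. Validity is the conjunction of a condition on $x$ and a condition on $y$. The condition on $x$ has a circuit of size $k(2^c+\poly(\nu))\le R$.

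\begin{lemma}\label{lem:typical}
There is a number $J\ge1$ with the following property. Call $(x,y)$ \emph{typical} if it is light, its own label has between $J$ and $WJ$ valid certificates, and no other label has any. Call $y$ \emph{good} if $\Pr_x[(x,y)\text{ is not typical}]\le\eps/2$. With probability at least $3/4$ over the trials, at least $9/10$ of the secrets are good.
\end{lemma}

\begin{proof}
Fix a light pair with $x_1\ne0$. For a label that is not on, each trial covers its encoding with probability at most $4/5$. So some such label has a valid certificate with probability at most $2^L(4/5)^k\le2^{-2L}$.

For the pair's own label, let $n_1,\dots,n_k$ count the covering rectangles in the $k$ trials. By $(*)$, these are i.i.d., with a law that does not depend on $(x,y)$. All are positive except with probability $k/\nu^2$. The sum $\sum_j\log_2\max\{1,n_j\}$ has terms in $[0,c]$. By Chebyshev's inequality it is within $Kc\sqrt k$ of its mean $\mu_0$ except with probability $K^{-2}$. The number of valid certificates is $\prod_jn_j$, so we take $J=\max\{1,2^{\mu_0-Kc\sqrt k}\}$.

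The expected fraction of atypical pairs is at most $2^{-\rho}+K^{-2}+o(1)\le\eps/100$. By Markov's inequality, with probability at least $3/4$ the fraction is at most $\eps/25$. In that case at most $2/25$ of the secrets fail to be good.
\end{proof}

\paragraph{The Networks.}
The roots are the bits of $x$, which are uniform. For each certificate, deterministic gates compute its condition on $x$, and the output gate is the only parent of $R$ \emph{leaves}. There are $R^2$ leaves, the in-degree is at most two, and $d\le R^3$. We write the value of leaf $e$ as $z_e\in\{\pm1\}$.

A \emph{key} is a secret $y$ together with a sign $s_e$ for each leaf. Let $E(x,y)$ be the set of leaves whose certificates are valid, and let $\delta=10/\sqrt{RJ}\le R^{-1/3}$. In the network $P_{y,s}$, leaf $e$ has conditional mean $\delta s_e$ if $e\in E(x,y)$, and $0$ otherwise. For fixed $y$ this mean depends only on the parent of $e$. So all the $P_{y,s}$ are Bayesian networks on the same graph.

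The gates are functions of $x$, so we describe distributions by their densities with respect to the uniform distribution $\mathcal U$ on $(x,z)$. The density of $P_{y,s}$ is $\prod_{e\in E(x,y)}(1+\delta s_ez_e)$.

\paragraph{The Corruption.}
Let $E_\lambda(x,y)$ be the set of leaves in $E(x,y)$ with label $\lambda$ if there are at most $RWJ$ of them, and let it be empty otherwise. Write $s^I=\prod_{e\in I}s_e$, and similarly $z^I$. Put
\[
\Gamma_\lambda=\prod_{e\in E_\lambda(x,y)}(1+\delta s_ez_e)-1=\sum_{\emptyset\ne I\subseteq E_\lambda(x,y)}\delta^{|I|}s^Iz^I,
\]
and let $\Gamma_\lambda^{\le t}$ be the part with $|I|\le t$. With $\theta=(2^\rho-1)2^{-L}$, define
\[
\widetilde D_{y,s}(x,z)=\begin{cases}1+\Gamma_{\lab(x,y)}&\text{if $(x,y)$ is light,}\\[2pt]1-\theta\sum_\lambda\Gamma_\lambda^{\le t}&\text{if $(x,y)$ is heavy.}\end{cases}
\]
The heavy inputs are thus used to cancel the low-degree signal of the light ones.

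\begin{lemma}\label{lem:density}
There is a distribution $D_{y,s}$ with $\E_{\mathcal U}|D_{y,s}-\widetilde D_{y,s}|\le2^{1-n}$ such that $\dtv(D_{y,s},P_{y,s})\le\eps$ whenever $y$ is good.
\end{lemma}

\begin{proof}
For each $x$, the function $\widetilde D_{y,s}$ has mean $1$ over $z$. It is nonnegative on light pairs. On a heavy pair, let $\Pi=\theta\sum_\lambda\Gamma_\lambda^{\le t}$. Since $\delta^2|E_\lambda|\le100W$, Parseval's identity gives
\[
\E_z\Pi^2\le\theta^2\,2^L\cdot2(100W)^t\le2^{-L/2}.
\]
A polynomial of degree $t$ in uniform signs satisfies $\|\Pi\|_n\le n^{t/2}\|\Pi\|_2$, by hypercontractivity~\cite[Chapter~9]{OD14}. The right side is at most $1/2$ for large $\nu$. So the negative part of $1-\Pi$ has mean at most $\E_z|\Pi|^n\le2^{-n}$.

Let $D_{y,s}$ be the positive part of $\widetilde D_{y,s}$, renormalized separately for each $x$. This gives the first claim. The second holds because $x$ is uniform under both distributions, and their densities agree whenever $(x,y)$ is typical.
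\end{proof}

\begin{lemma}\label{lem:corr}
With probability at least $3/4$ over the trials, every function $\phi(x,z)\in[-1,1]$ satisfies
\[
\E_{y,s}\bigl(\E_{\mathcal U}[\phi\cdot(\widetilde D_{y,s}-1)]\bigr)^2\le R^{-10C}.
\]
\end{lemma}

\begin{proof}
Write $\widetilde D_{y,s}-1=\sum_{I\ne\emptyset}\delta^{|I|}s^Iz^IF_I(x,y)$, where $|F_I|\le1$, and write $\phi=\sum_I\phi_I(x)z^I$. Let $\|F\|$ be the operator norm of the kernel $F$ between the $L_2$ spaces of $x$ and $y$. By orthogonality of the $s^I$, and since $\sum_I\E_x\phi_I^2\le1$, the left side equals
\[
\sum_{I\ne\emptyset}\delta^{2|I|}\,\E_y\bigl(\E_x[\phi_IF_I]\bigr)^2\le\max_{I\neq\emptyset}\delta^{2|I|}\|F_I\|^2 .
\]
For $|I|>t$ we have $\delta^{2|I|}\le R^{-2t/3}=R^{-10C}$.

Let $|I|\le t$. Then $F_I=0$ unless all leaves of $I$ have the same label $\lambda$. In that case $F_I=\chi\cdot G$, where
\[
\chi=\one[I\subseteq E_\lambda(x,y)],\qquad G=\one[\text{light and }\lab(x,y)=\lambda]-\theta\,\one[\text{heavy}].
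\]
Let $\Box(F)=\E[F(x,y)F(x,\tilde y)F(\tilde x,y)F(\tilde x,\tilde y)]$, with all four arguments independent. This is the sum of the fourth powers of the singular values of $F$, so $\|F\|^4\le\Box(F)$.

The choice of $\theta$ gives $\E_xG(x,y)=0$ for every secret $y$. Distinct secrets are linearly independent, so $G(x,y)$ and $G(x,\tilde y)$ are then independent over $x$. Hence $0\le\Box(G)\le\Pr[y=\tilde y]\le2^{1-n}$.

Call a quadruple \emph{generic} if $y\ne\tilde y$ and $x_1,\tilde x_1$ are linearly independent. This fails with probability at most $5\cdot2^{-n}$. Consider a generic quadruple at which all four values of $G$ are nonzero. Then $\lambda$ is on at all four pairs. In each trial of $\lambda$, the vectors $\alpha(x),\alpha(\tilde x)$ are independent, so are $\beta(y),\beta(\tilde y)$, and all four inner products vanish. By $(*)$, the joint law of the encodings is the same for all such quadruples.

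The function $\chi$ depends only on the encodings and the rectangle lists. So the probability that all four values of $\chi$ equal $1$ is a number $\pi_I\in[0,1]$ that is the same for all such quadruples. Taking the expectation over the trials,
\[
\E\,\Box(F_I)\le\pi_I\,\Box(G)+5\cdot2^{-n}\le7\cdot2^{-n}.
\]
There are at most $R^{2t}$ nonempty sets $I$ of size at most $t$. By Markov's inequality, with probability at least $3/4$ all of them satisfy $\|F_I\|^4\le28R^{2t}2^{-n}\le R^{-4t}$. Thus $\|F_I\|^2\le R^{-2t}\le R^{-10C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix trials for which the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:corr} both hold. Choose a uniform key subject to $y$ being good, and run the learner on $D_{y,s}$. The oracle answers $\E_{\mathcal U}\phi$ whenever this answer is legal, and answers truthfully otherwise.

Fix the learner's coins. Consider the queries it makes, and the distribution $Q$ it outputs, when every answer is $\E_{\mathcal U}\phi$. These do not depend on the key. There are at most $R^{3C}$ queries, and the tolerance is at least $R^{-3C}\ge2^{2-n}$. By Lemmas~\ref{lem:density} and~\ref{lem:corr} and Markov's inequality, each of these answers is illegal with probability $O(R^{-4C})$. So with probability $1-o(1)$ the learner outputs this fixed $Q$.

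It remains to show that $Q$ is usually far from $P_{y,s}$. Let $\mathcal E$ be the event that $(x,y)$ is typical and $\sum_{e\in E(x,y)}s_ez_e\ge\delta|E(x,y)|/2$. On typical pairs, $\delta^2|E(x,y)|\ge100$. Chebyshev's inequality therefore gives $P_{y,s}(\mathcal E)\ge1-\eps/2-0.04>0.7$. For fixed $x,z,y$ and random $s$, the same inequality shows that $\mathcal E$ has probability at most $0.04$. So $\E_sQ(\mathcal E)\le0.04$.

Success requires $Q(\mathcal E)\ge0.45$, which has probability less than $0.1$ over $s$. The learner thus succeeds with probability at most $0.1+o(1)$, a contradiction.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

A \emph{step} is an index $i$ together with a prefix $x_1,\dots,x_{i-1}$. We begin with a bound at a single scale.

\emph{Claim.} Suppose two distributions have the same conditional probabilities except at certain marked steps. At those steps, the first uses $q_{k_i(x)}$ and the second uses $r_i(x)$. If the losses $\ell_\sigma$ of the marked steps sum to at most $\sigma$ along every $x$, then the two distributions are within total variation distance $2\sigma$.

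To prove the claim, we switch the marked steps from $q$ to $r$ in two rounds. First switch those with $|q-r|>\sigma v(r)$. There $|q-r|=\ell_\sigma(q,r)$, so a step-by-step coupling fails with probability at most $\sigma$. Then switch the remaining ones. At each of them, the Kullback--Leibler divergence of the two Bernoulli laws is at most $(q-r)^2/(r(1-r))\le\sigma\ell_\sigma(q,r)$. By the chain rule the total divergence is at most $\sigma^2$, and by Pinsker's inequality this round also contributes at most $\sigma$.

Now let $\tau_\sigma(x)$ be the first $i$ for which the first $i$ terms of $L_\sigma(x;q)$ sum to more than $\sigma$, and let $\tau_\sigma=d+1$ if there is none. Whether $\tau_\sigma\le i$ is determined by $x_1,\dots,x_{i-1}$. Since $\ell_{\sigma/2}\ge\ell_\sigma$, we have $\tau_{\sigma/2}\le\tau_\sigma$.

Let $\mu'$ be the other member of the pair $Q,R$. Let $H_\sigma$ be the distribution that follows $\mu$ at steps $i<\tau_\sigma$ and follows $\mu'$ afterwards. Then
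\[
\dtv(\mu,H_1)\le\Pr_\mu[L_1>1],\qquad
\dtv(H_\sigma,H_{\sigma/2})\le2\sigma\Pr_\mu[L_{\sigma/2}>\sigma/2],\qquad
\dtv(H_{\sigma_0},\mu')\le2\sigma_0 .
\]
The first bound holds because $\mu$ and $H_1$ agree before step $\tau_1$. For the second, both distributions follow $\mu$ before step $\tau_{\sigma/2}$. Conditionally on reaching that step with a given prefix, apply the claim with the steps $\tau_{\sigma/2}\le i<\tau_\sigma$ marked. The third is the claim with the steps $i<\tau_{\sigma_0}$ marked.

Adding these bounds and using $\sigma\Pr_\mu[L_\sigma>\sigma]\le\E_\mu\min\{\sigma,L_\sigma\}$ gives $\dtv(Q,R)\le2\eps+4\,\E_\mu\cost(x;q)$. \qed

\end{document}
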